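# Optimal Product Heuristics for MAXPROB MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for the maximum probability of reaching a goal (MAXPROB) depends on good admissible heuristics. For expected cost, arbitrary abstractions can be combined optimally by cost partitioning. For goal probability, abstraction heuristics have so far been multiplied only under independence conditions.

This paper determines the power and the complexity of product heuristics. We consider MDPs whose states are populations of interacting objects, where even deciding whether the goal is reachable is Ackermann-hard. We prove that the best product heuristic gives the *exact* exponential rate at which the optimal goal probability decays as the population grows. We also compute this rate, to any relative precision, in polynomial time. The algorithm lifts trap elimination from states to object counts.

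Applied to abstractions of a MAXPROB problem with boundedly many outcomes per action, it yields a polynomial-time counterpart of optimal cost partitioning that needs no independence. This heuristic can save exponentially many expansions over products of pattern databases, additive potentials and perfect dead-end detection combined.

## Introduction

Optimal heuristic search for MAXPROB became possible with FRET (Kolobov et al. 2011), which alternates Bellman backups with the elimination of zero-reward traps. Its authors noted that admissible heuristics for this setting were missing, and used dead-end detection as a first substitute. Dead-end detection remained the main source of guidance in later systems (Steinmetz, Hoffmann, and Buffet 2016). Heuristics that take probabilities into account have since been obtained from occupation measures (Trevizan, Teichteil-Königsbuch, and Thiébaux 2017) and from pattern databases, or PDBs (Klößner et al. 2021).

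In cost minimization, small abstractions become strong when they are added together. The best cost partitioning is computable in polynomial time, both in classical planning (Katz and Domshlak 2010; Pommerening et al. 2015) and for stochastic shortest paths (Klößner et al. 2022). Goal probabilities tend to multiply instead. Klößner et al. (2021) give conditions under which PDB values may be multiplied, but these do not cover abstractions that depend on the same random event.

Consider a plant with $2m$ leaks and $3m$ single-use patches, each of which holds with probability $1/2$. The chance of sealing every leak is exponentially small. Yet any projection that omits a patch reports probability 1, because it can reuse that patch forever. No product of such values is informative. On the other hand, a factor of $1/2$ per open leak and $3/2$ per unused patch gives the admissible estimate $(27/32)^m$, which is correct within a factor of $3m+1$.

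We show that such factors always exist in problems made of interchangeable objects, and that they can be found efficiently. Our contributions are as follows:

- We prove that in every *population MDP* with start state $x$, the best product heuristic has value $\sup_N V^*(Nx)^{1/N}$ at $x$.
- We present an algorithm, PCS (**P**rune, **C**ollapse, **S**olve), that computes this value to $j$ bits of relative precision in time polynomial in $j$ and the input size. The heuristic it returns is exactly admissible. This extends the polynomial-time maximization of extinction probabilities in branching MDPs (Etessami, Stewart, and Yannakakis 2012) from independent objects to interacting ones.
- We derive a consistent MAXPROB heuristic from any collection of abstractions. It dominates every product that satisfies the Bellman inequalities of the synchronized abstractions.
- We prove an exponential separation in search effort from three established kinds of heuristics.

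The duality between exponential bounds and relative entropy is classical in large deviations theory (Dupuis and Ellis 1997). The closest algorithmic work is that of Wang et al. (2021), who synthesize exponential bounds for uncontrolled probabilistic programs by convex programming. Their complete method is optimal within its template and is not guaranteed to run in polynomial time. We prove that the template itself loses nothing in the exponent, under optimal control, and we bound the running time. Asymptotic results for related counter MDPs concern other quantities, such as termination time and counter growth (Ajdarów 2025).

## Background

**MAXPROB MDPs.** An MDP has a countable state set $\mathcal S$, goal states $\mathcal G$, a start state $s_0$, and finitely many actions. Action $a$ has a finite outcome set $O_a$ with positive rational probabilities $p_{a,o}$. If $a$ is applicable in $s$, outcome $o$ leads to the state $s[a,o]$. We also call the pair $u=(a,o)$ an outcome. A *plan* for $s$ is a sequence of outcomes, each applicable in turn, that leads from $s$ to a goal.

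$V^*(s)$ is the supremum over policies of the probability of reaching a goal from $s$. It is the increasing limit of $V_k(s)$, the optimal probability of doing so within $k$ steps. A heuristic $h:\mathcal S\to[0,\infty)$ is *admissible* if $h\ge V^*$. It is *consistent* if $h\ge1$ on $\mathcal G$ and

$$h(s)\ \ge\ \sum_{o\in O_a}p_{a,o}\,h(s[a,o])$$

for all $s\notin\mathcal G$ and applicable $a$. By induction on $k$, consistent heuristics are admissible.

**Traps.** FRET distinguishes two kinds of traps. A *permanent* trap consists of dead ends and is discarded. A *transient* trap is a region whose states must all have the same value, and it is collapsed into one state. Both will have counterparts below.

**Information Cost.** Let $y$ be a nonnegative vector indexed by outcomes, and put $y_a=\sum_o y_{a,o}$. The *information cost* of $y$ is

$$I(y)=\sum_{(a,o):\,y_{a,o}>0}y_{a,o}\ln\frac{y_{a,o}}{p_{a,o}\,y_a}.$$

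This is a weighted sum of relative entropies. It is nonnegative, continuous, convex and positively homogeneous. If $a$ is executed $m$ times and $b\in\mathbb N^{O_a}$ has sum $m$, then (Cover and Thomas 2006, Theorem 11.1.4)

$$\Pr[\text{the outcome counts equal } b]\ \ge\ (m+1)^{-|O_a|}\,e^{-I(b)}. \tag{1}$$

## Population MDPs

**Definition** A *population MDP* with $n$ types has the state set $\mathbb N^n$, a start state $x\neq0$, and the single goal $0$. An action $a$ consumes $\mathrm{pre}(a)\in\mathbb N^n$, and its outcome $o$ produces $\mathrm{post}(a,o)\in\mathbb N^n$. The action is applicable in $z$ if $z\ge\mathrm{pre}(a)$, and

$$z[a,o]=z+\Delta_{a,o},\qquad \Delta_{a,o}=\mathrm{post}(a,o)-\mathrm{pre}(a).$$

For $u=(a,o)$ we write $\mathrm{pre}(u)=\mathrm{pre}(a)$. We abbreviate $Cy=\sum_u y_u\Delta_u$.

Any other target population can be encoded by adding a ticket to $x$ and an action that consumes the ticket together with the target. Deciding whether $V^*(x)>0$ is therefore Petri net reachability, which is Ackermann-hard (Czerwiński and Orlikowski 2021; Leroux 2021).

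For the application to abstractions we need exponentially many actions, so we allow them to be given by *schemas*. A schema has an outcome set with probabilities and one or more *slots*. Each slot has its own list of *options*, and an option $\tau$ specifies vectors $\mathrm{pre}(\tau)$ and $\mathrm{post}(\tau,o)$. Choosing one option per slot gives an action, whose pre and post vectors are the sums of those of the chosen options.

Let $L$ be the binary encoding length of the schemas and $x$. Let $d$ bound the number of outcomes of the schemas that have more than one slot. An explicitly listed action is a one-slot schema, so it may have any number of outcomes.

**Definition** The *amortized goal probability* of $x$ is

$$\rho(x)=\sup_{N\ge1}V^*(Nx)^{1/N}.$$

It has the following properties:

- *It is an upper bound.* Taking $N=1$ gives $\rho(x)\ge V^*(x)$.
- *It is the exponential decay rate of $V^*$.* Solving $z$ and then $z'$ shows that $V^*(z+z')\ge V^*(z)V^*(z')$. The integers $N$ with $V^*(Nx)>0$ are thus closed under addition. Along them, Fekete's lemma gives $V^*(Nx)=\rho(x)^Ne^{-o(N)}$.
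- *It limits all multiplicative heuristics.* If $V^*(Nx)\le h(Nx)\le h(x)^N$ for all $N$, then $h(x)\ge\rho(x)$.

## The PCS Framework

A *product heuristic* is a function $z\mapsto e^{\langle g,z\rangle}$ with $g\in\mathbb R^n$. It charges the factor $e^{g_i}$, which may exceed 1, for each object of type $i$.

**Definition** An outcome is *live* if it occurs in a plan for $Nx$ for some $N\ge1$. The set of live outcomes is $U$. A *flow* is a vector $y\in\mathbb R_{\ge0}^U$ with $x+Cy=0$.

Note that $U=\emptyset$ exactly when $\rho(x)=0$. Outcomes that are not live correspond to entering a permanent trap.

**Definition** A vector $g$ is *feasible* if, for every action $a$,

$$F_a(g):=\sum_{o:\,(a,o)\in U}p_{a,o}\,e^{\langle g,\Delta_{a,o}\rangle}\ \le\ 1.$$

The feasible set is convex and contains $0$. It may have empty interior, and a slightly infeasible $g$ may be badly inadmissible. The cause is the following analogue of a transient trap.

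**Definition** An action is *safe* if all its outcomes are live. Its *drift* is $\mu_a=\sum_o p_{a,o}\Delta_{a,o}$. A safe action $a$ is *trapped modulo* a subspace $W$ if there are weights $w\ge0$ on the safe actions with $w_a>0$ and $\sum_{a'}w_{a'}\mu_{a'}\in W$.

Algorithm 1 removes both kinds of traps and then solves a convex program. The tests in lines 3–6 are specified in the proof of Lemma 4, and line 12 in the proof of Theorem 7.

**Algorithm 1** PCS

```
Input: population MDP, start state x, precision j

    // Prune
 1: mark every pair (option, outcome)
 2: repeat
 3:     unmark the pairs that fail the forward test
 4:     unmark the pairs that fail the backward test
 5:     if the flow LP is infeasible then return "ρ(x) = 0"
 6:     unmark the pairs that are zero in all its solutions
 7: until nothing changes

    // Collapse
 8: W ← {0}
 9: repeat
10:     W ← W + span{ Δ(a,o) : a is trapped modulo W }
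11: until W stops growing

    // Solve
12: return a feasible g ⊥ W that minimizes <g,x> within 2^(-j)
```

**Example.** Let $x$ consist of two leaks and three patches. One action discards a patch. Another consumes a leak and a patch, and returns the leak with probability $1/2$. The factors $1/2$ for a leak and $3/2$ for a patch are feasible and give $e^{\langle g,x\rangle}=27/32$. The flow with two successes and one failure has information cost $2\ln\frac43+\ln\frac23=\ln\frac{32}{27}$. By Theorem 3 below, these two certificates prove $\rho(x)=27/32$.

Now take a single type and an action that replaces one object by zero or two, with equal probability. Here $V^*\equiv1$, and the constraint is $\cosh g\le1$. Any numerical tolerance admits a negative $g$, whose heuristic wrongly predicts exponential decay. The action has drift $0$, so Collapse finds it trapped and enforces $g=0$.

## PCS Optimality Proof

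We first show that feasible vectors bound $V^*$ from above. We then turn flows into policies, and close the gap by convex duality.

**Lemma 1.** *If $g$ is feasible and $z$ is reachable from some $Nx$ with $N\ge1$, then $V^*(z)\le e^{\langle g,z\rangle}$.*

*Proof.* We show $V_k(z)\le e^{\langle g,z\rangle}$ for all such $z$ by induction on $k$. The cases $z=0$ and $k=0$ are immediate. Let $a$ be applicable in $z\ne0$. If $V_k(z[a,o])>0$, then $(a,o)$ occurs in a plan for $Nx$ and is live. Hence

$$\sum_o p_{a,o}V_k(z[a,o])\le e^{\langle g,z\rangle}F_a(g)\le e^{\langle g,z\rangle}.\qquad\square$$

Call a set $U'$ of outcomes *viable* if it satisfies three conditions:

- **(F)** $U'$ can be ordered so that every type in each $\mathrm{pre}(u)$ occurs in $x$ or in the post vector of an earlier outcome.
- **(B)** $U'$ can be ordered so that every type in each $\mathrm{post}(u)$ occurs in the pre vector of an earlier outcome.
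- **(E)** Some $y$ with support exactly $U'$ satisfies $y\ge0$ and $x+Cy=0$.

These are the conditions of Fraca and Haddad (2015) for reachability in continuous Petri nets. The three-phase schedule in the next proof also follows theirs. We additionally need to control its probability.

**Lemma 2.** *Let $U'$ be viable, let $y$ be a rational vector as in (E), and let $\varepsilon>0$. For some $N$, a fixed sequence of actions reaches $0$ from $Nx$ with probability at least $e^{-N(I(y)+\varepsilon)}$. Moreover, every outcome in $U'$ is live.*

*Proof.* A *block* is a nonnegative rational vector $b$ supported on outcomes in $U'$ of a single action $a$. It is applicable in $z\in\mathbb Q^n_{\ge0}$ if $z\ge b_a\,\mathrm{pre}(a)$, and it leads to $z+Cb$. A sequence of blocks stays applicable if we scale it together with its start, or add a nonnegative vector to its start.

Let $P$ be the set of types occurring in $x$ or in a pre or post vector of $U'$. By (F), every type in $P$ occurs in $x$ or in a post vector. By (B) and (E), every type in $P$ occurs in a pre vector.

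*First phase.* Start at $x$ and go through $U'$ in the order of (F). At the current point $z$, apply outcome $u$ alone, in an amount $\alpha_u>0$ with $\alpha_u\mathrm{pre}(u)\le z/2$. Positive coordinates stay positive, so such an amount always exists. The endpoint $x+C\alpha$ is positive on $P$.

*Last phase.* Work backwards from $0$ in the order of (B). Given the current point $z$, choose $\beta_u>0$ with $\beta_u\mathrm{post}(u)\le z/2$. This block is applicable in $z-\beta_u\Delta_u$ and leads to $z$. We obtain a block sequence from $-C\beta$ to $0$, and $-C\beta$ is positive on $P$.

*Middle phase.* Choose a rational $\delta\in(0,1)$ with $w=y-\delta\alpha-\delta\beta\ge0$. Scaled by $\delta$, the first phase leads from $x$ to $z_1=x+\delta C\alpha$, and the last phase leads from $z_2=-\delta C\beta$ to $0$. Both $z_1$ and $z_2$ are positive on $P$, and $z_1+Cw=z_2$.

Connect them by $K$ identical rounds. Each round applies, for every action, the restriction of $w/K$ to that action. Every round starts on the segment $[z_1,z_2]$, where the coordinates in $P$ are bounded below by a positive constant. A round moves by $O(1/K)$ and requires $O(1/K)$ of each type in $P$. For large $K$, all its blocks are therefore applicable.

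By homogeneity, the information costs of all blocks sum to

$$I(w)+\delta\sum_u(\alpha_u+\beta_u)\ln(1/p_u).$$

By continuity, this is at most $I(y)+\varepsilon/2$ for small $\delta$. Fix such a $\delta$ and then $K$.

Let $N$ be a multiple of all denominators, and replace each block $b$ by $Nb_a$ executions of its action $a$. Suppose all earlier blocks produced exactly their prescribed outcome counts. Then the current state is at least $Nb_a\mathrm{pre}(a)$, so these executions are applicable whatever their outcomes. By (1), their counts equal $Nb$ with probability at least $(Nb_a+1)^{-|O_a|}e^{-NI(b)}$.

The number of blocks does not depend on $N$. All counts are therefore as prescribed with probability at least $N^{-O(1)}e^{-N(I(y)+\varepsilon/2)}$, which suffices for large $N$. Any such run is a plan, and it contains every outcome of $U'$. $\square$

It follows that **$U$ is the largest viable set** whenever a viable set exists, and is empty otherwise. To see this, note that the outcomes of a plan for $Nx$ form a viable set. Order them by first occurrence for (F), order them in reverse by last occurrence for (B), and divide their counts by $N$ for (E). A union of viable sets is viable, by concatenating the orders and averaging the vectors. So a nonempty $U$ is viable, and by Lemma 2 it contains every viable set.

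**Theorem 3.** *In every population MDP with $\rho(x)>0$,*

$$\rho(x)\ =\ \min_{g\text{ feasible}}e^{\langle g,x\rangle}\ =\ \sup_{y\text{ a flow}}e^{-I(y)}.$$

*Proof.* Lemma 1 gives $\rho(x)\le e^{\langle g,x\rangle}$ for every feasible $g$. Let $I^*\ge0$ be the infimum of $I$ over flows. The flows form a rational polyhedron, which contains a strictly positive point because $U$ is viable. Strictly positive rational flows are therefore dense in it, and Lemma 2 gives $\rho(x)\ge e^{-I^*}$.

The program defining $I^*$ has a convex objective, a finite value, and affine constraints that hold at an interior point of the orthant. Such a program has a Lagrange multiplier (Rockafellar 1970, Theorem 28.2). That is, some $g\in\mathbb R^n$ satisfies

$$I^*=\inf_{y\in\mathbb R^U_{\ge0}}\big[I(y)-\langle g,Cy\rangle\big]-\langle g,x\rangle.$$

The bracket is positively homogeneous and bounded below. It is thus nonnegative with infimum $0$, and $I^*=-\langle g,x\rangle$.

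Fix an action $a$ with a live outcome. Put $y_{a,o}=p_{a,o}e^{\langle g,\Delta_{a,o}\rangle}$ on its live outcomes and $y=0$ elsewhere. The bracket then equals $-F_a(g)\ln F_a(g)$, so $F_a(g)\le1$. Hence $g$ is feasible and $e^{\langle g,x\rangle}=e^{-I^*}\le\rho(x)$. $\square$

Thus a single product heuristic is accurate within a factor $e^{o(N)}$ on all solvable multiples $Nx$. Lemma 2 also shows that fixed action sequences come arbitrarily close to the optimal exponent.

## PCS Running Time Proof

We handle schemas through the following observation. Nonnegative weights on the actions of a schema induce weights on its options by summation, and every slot receives the same total $Y$. Conversely, any option weights $w_\tau\geq 0$ with a common slot total $Y$ are induced by the *product weights*

$$w_{(\tau_1,\dots,\tau_k)}=Y\prod_{i=1}^k\frac{w_{\tau_i}}{Y}, \tag{2}$$

read as $0$ if $Y=0$. These are positive exactly on the actions whose options all have positive weight. Since $\Delta$ and $\mu$ are sums over slots, their weighted sums depend only on the option weights. Linear conditions on such sums can thus be tested by LPs of polynomial size.

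**Lemma 4.** *Prune runs in polynomial time and detects whether $\rho(x)=0$. If $\rho(x)>0$, then on termination $(a,o)$ is live exactly when $(\tau,o)$ is marked for every option $\tau$ of $a$. In that case there is also a flow $\bar y$ with $\|\bar y\|_1\le2^{\mathrm{poly}(L)}$ and $\bar y_u\ge2^{-\mathrm{poly}(L)}$ for all $u\in U$.*

*Proof.* Let $U'$ be the set of outcomes $(a,o)$ whose options are all marked for $o$.

The *forward test* computes the least set $P$ of types that contains the support of $x$ and is closed under $U'$. Here closed means that if $u\in U'$ and $\mathrm{pre}(u)$ is supported in $P$, then so is $\mathrm{post}(u)$. This can be done slot by slot. Whenever each slot of a schema has an option marked for $o$ whose pre vector is supported in $P$, add the types in $\mathrm{post}(\tau,o)$ for all such options $\tau$. A pair $(\tau,o)$ fails the test if $\mathrm{pre}(\tau)$ is not supported in the final $P$.

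The *backward test* is the same with pre and post exchanged, starting from $P=\emptyset$.

The *flow LP* has a nonnegative variable $y_{\tau,o}$ for each marked pair. It requires equal slot totals for each schema and outcome, and

$$x+\sum_{\tau,o}y_{\tau,o}\,\big(\mathrm{post}(\tau,o)-\mathrm{pre}(\tau)\big)=0.$$

One LP per variable determines whether that variable can be positive.

If $U\neq\emptyset$, its properties (F), (B) and (E) show that the three steps preserve $U\subseteq U'$ and that the LP stays feasible. Every round but the last unmarks a pair, so there are polynomially many rounds.

Suppose the loop ends normally. Then $U'$ satisfies (F): list the outcomes that generated $P$, followed by the rest. Likewise it satisfies (B). Averaging polynomially many LP solutions of polynomial size gives a solution that is positive on every marked pair. Applying (2) for each outcome gives a vector $\bar y$ that witnesses (E) and obeys the stated bounds. So $U'$ is viable, and $U'=U$. $\square$

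From now on assume $\rho(x)>0$. Let $p$ be the least outcome probability. Let $D\le2^{\mathrm{poly}(L)}$ be an integer bounding the Euclidean norms of $x$ and of all $\Delta_u$.

Collapse is a form of facial reduction (Borwein and Wolkowicz 1981). The next lemma shows that here it can be carried out exactly by linear programming, although the constraints are exponential.

**Lemma 5.** *Collapse runs in polynomial time. For the final $W$:*

1. *Every feasible $g$ lies in $W^\perp$, and $F_a\equiv1$ on $W^\perp$ for every trapped $a$.*
2. *We can compute in polynomial time a rational $t\in(0,1]$ and a rational $g_0\in W^\perp$ with $F_a(g_0)\le e^{-t/2}$ for all other actions $a$.*

*Proof.* We show that each round keeps $W$ orthogonal to every feasible $g$. For safe $a$, Jensen's inequality gives

$$e^{\langle g,\mu_a\rangle}\le F_a(g)\le1, \tag{3}$$

so $\langle g,\mu_a\rangle\le0$. If $\sum w_{a'}\mu_{a'}\in W$, then $\sum w_{a'}\langle g,\mu_{a'}\rangle=0$. Hence $\langle g,\mu_a\rangle=0$ for every trapped $a$, and equality holds throughout (3). By strict convexity, all the numbers $\langle g,\Delta_{a,o}\rangle$ equal their mean, which is $0$. On termination, all $\Delta_{a,o}$ of trapped actions lie in $W$. This proves part 1.

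Call an option safe if it is marked for every outcome. The safe actions are the combinations of safe options. Consider the LP of nonnegative weights on safe options, with equal slot totals in each schema and total drift in $W$. Call an option trapped if it is positive in some solution. By summing solutions and using (2), an action is trapped exactly when all its options are.

For each schema, the required span is generated by one trapped action and the trapped actions that differ from it in one slot. We keep a basis of $W$ made of vectors $\Delta_u$, so bit lengths do not grow. There are at most $n+1$ rounds.

For part 2, no nonzero nonnegative weighting of the untrapped safe actions has its total drift in $W$. By Gordan's theorem, some $v\in W^\perp$ satisfies $\langle v,\mu_a\rangle\le-1$ for all these actions.

Such a $v$ is found by an LP of polynomial size. For each schema with a safe action and each slot $i$, introduce a variable $m_i$ with $m_i\ge\langle v,\mu_\tau\rangle$ for all safe options $\tau$ in that slot. Here $\mu_\tau$ is the option's contribution to the drift. For each untrapped safe option $\tau$ in slot $i$, require $\langle v,\mu_\tau\rangle+\sum_{i'\ne i}m_{i'}\le-1$.

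Put $M=1+D\|v\|_1$, $t=p/(4M^2)$ and $g_0=tv$. Since $e^s\le1+s+s^2$ for $|s|\le1$, an untrapped safe action has

$$F_a(g_0)\le1-t+t^2M^2\le e^{-t/2}.$$

An unsafe action has $F_a(g_0)\le(1-p)e^{tM}\le e^{-3p/4}\le e^{-t/2}$. $\square$

**Lemma 6.** *Fix $d$, and let $\Phi(g)=\max_aF_a(g)$. Given a rational $g$ and an integer $j$, we can in time polynomial in $L$, $j$ and the length of $g$ either certify $\Phi(g)>1$ or compute $\Phi(g)$ within $2^{-j}$.*

*Proof.* We build a list of polynomially many actions that contains a maximizer. The actions of one-slot schemas are all listed.

Take a schema with $k>1$ slots and a nonempty subset $O$ of its outcomes. The actions for which all of $O$ is live are the combinations of options marked for all of $O$. Their vectors $(\langle g,\Delta_{a,o}\rangle)_{o\in O}$ form a Minkowski sum $Z_1+\dots+Z_k$ of explicit finite sets in dimension at most $d$. The convex function $\zeta\mapsto\sum_{o\in O}p_oe^{\zeta_o}$ is maximized over this sum at a vertex of its convex hull. The largest of these maxima over all $O$ is the largest $F_a(g)$ in the schema, unless the schema has no live outcome.

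The vertices can be enumerated as in Gritzmann and Sturmfels (1993). Consider the hyperplanes $\langle\theta,\zeta-\zeta'\rangle=0$ for distinct $\zeta,\zeta'$ in the same $Z_i$. They cut space into $L^{O(d)}$ open cells, which can be listed with sample points by adding one hyperplane at a time and solving LPs. Within a cell, the maximizer of $\langle\theta,\cdot\rangle$ on each $Z_i$ is constant. Every vertex is the unique maximizer for an open set of $\theta$, so it is the sum of these maximizers for some cell.

If a listed action has a live outcome with $\langle g,\Delta_u\rangle>L$, then $\Phi(g)>1$, because $p\ge2^{-L}$. Otherwise all the exponentials are at most $e^L$ and can be evaluated to the required absolute precision. $\square$

**Theorem 7.** *Fix $d$. In deterministic time polynomial in $L$ and $j$, in the Turing model, one can decide whether $\rho(x)=0$ and whether $\rho(x)=1$. If $\rho(x)>0$, PCS returns within this time a rational feasible $g$ with*

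$$\ln\rho(x)\ \le\ \langle g,x\rangle\ \le\ \ln\rho(x)+2^{-j}.$$

*Proof.* Lemma 4 handles $\rho(x)=0$. If $W^\perp=\{0\}$, then $g=0$ is the only feasible vector and $\rho(x)=1$. Assume neither case occurs.

*A bounded optimum.* Let $g^*$ attain the minimum in Theorem 3. The span of the live $\Delta_u$ contains $x$, so projecting $g^*$ onto it changes neither the objective nor any $F_a$. Assume this has been done. Feasibility gives $\langle g^*,\Delta_u\rangle\le\ln(1/p)$ for $u\in U$. The flow $\bar y$ of Lemma 4 satisfies

$$\sum_u\bar y_u\langle g^*,\Delta_u\rangle=-\ln\rho(x)\ge0.$$

Hence $\langle g^*,\Delta_u\rangle\ge-\ln(1/p)\,\|\bar y\|_1/\bar y_u$. Choosing a basis among the $\Delta_u$ and applying Cramer's rule gives $\|g^*\|\le R$ for some $R=2^{\mathrm{poly}(L)}$.

*An inner ball.* By Lemma 5, every point of $W^\perp$ within $r=t/(2D)$ of $g_0$ is feasible. Enlarge $R$ to exceed $\|g_0\|+r$, and let $\mathcal K$ be the set of feasible vectors of norm at most $R$. It is a convex body in $W^\perp$ with a known inner ball.

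*Weak membership.* Let $g\in W^\perp$ have $\|g\|\le R$ and $\Phi(g)\le1+\eta$, where $\eta\le t/4$. Put $\kappa=4\eta/t$. By convexity and $e^{-t/2}\le1-t/4$, every action that is not trapped satisfies

$$F_a\big((1-\kappa)g+\kappa g_0\big)\le1+\eta-\kappa t/4=1.$$

Trapped actions have $F_a=1$ on $W^\perp$. Thus $g$ is within $8R\eta/t$ of $\mathcal K$. By Lemma 6, we can therefore certify either that a given point is outside $\mathcal K$ or that it is within any prescribed distance of $\mathcal K$.

*Optimization.* For a convex body with known inner and outer balls, such a weak membership oracle permits weak optimization in oracle-polynomial time (Grötschel, Lovász, and Schrijver 1988, Section 4.3). Given $\varepsilon$, this yields a rational point $g'$ within $\varepsilon$ of $\mathcal K$. Its objective value exceeds by at most $\varepsilon$ that of every point whose $\varepsilon$-ball lies in $\mathcal K$. We apply this in a rational basis of $W^\perp$, which distorts distances by at most $2^{\mathrm{poly}(L)}$.

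Let $\kappa=\varepsilon/r\le1$. The $\varepsilon$-ball in $W^\perp$ around $(1-\kappa)g^*+\kappa g_0$ lies in $\mathcal K$, so

$$\langle g',x\rangle\le\langle g^*,x\rangle+\varepsilon+2\kappa RD.$$

Write $g'=\hat g+e$ with $\hat g\in\mathcal K$ and $\|e\|\le\varepsilon$. We return

$$g=(1-\kappa)g'+\kappa g_0=(1-\kappa)\hat g+\kappa\big(g_0+(1-\kappa)e/\kappa\big).$$

Since $\|e/\kappa\|\le r$, this is a convex combination of two points of $\mathcal K$, so it is exactly feasible. Its objective error is $O(\varepsilon RD/r)$, and $\varepsilon=2^{-j-\mathrm{poly}(L)}$ suffices.

*Deciding $\rho(x)=1$.* We claim that $\rho(x)=1$ exactly when $x+\sum_aw_a\mu_a\in W$ for some $w\ge0$ on the safe actions. By (2), this is an LP of polynomial size.

If such a $w$ exists, (3) gives $\langle g,x\rangle\ge0$ for all feasible $g$, so $\rho(x)=1$ by Theorem 3. Otherwise Farkas' lemma gives $f\in W^\perp$ with $\langle f,x\rangle<0$ and $\langle f,\mu_a\rangle\le0$ for all safe $a$. Add a small positive multiple of the vector $v$ from Lemma 5. This keeps $\langle f,x\rangle<0$ and makes $\langle f,\mu_a\rangle<0$ for all untrapped safe $a$. Unsafe actions have $F_a(0)<1$, so a small positive multiple of $f$ is feasible. Hence $\rho(x)<1$. $\square$

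The bound on $d$, which concerns only schemas with several slots, cannot be dropped.

**Theorem 8.** *If $d$ is part of the input, approximating $\ln\rho(x)$ within $2^{-j}$ is NP-hard.*

*Proof.* Take a graph with $m$ edges and maximum cut size $c$. Use two types, *ticket* and *junk*, and let $x$ be one ticket. There is one schema. Its outcomes are the $2m$ ordered pairs of adjacent vertices, all equally likely.

One slot consumes the ticket. Each vertex $i$ has a further slot with options *left* and *right*. Option *left* produces junk on outcomes $(\cdot,i)$, and *right* produces junk on outcomes $(i,\cdot)$. Thus $(i,i')$ produces no junk exactly when $i$ is left and $i'$ is right. Junk is never consumed, so $V^*(Nx)=(c/2m)^N$ and $\rho(x)=c/2m$. Precision $j=O(\log m)$ determines $c$. $\square$

## Population MDPs and Other MDP Classes

**Branching MDPs.** These are the population MDPs in which every action consumes exactly one object. Write $q^z=\prod_iq_i^{z_i}$, with $0^0=1$, and let $e_i$ be the $i$-th unit vector.

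**Theorem 9.** *In a branching MDP, $\rho(x)=V^*(x)$.*

*Proof.* Put $q_i=V^*(e_i)$. Supermultiplicativity gives $V^*(z)\ge q^z$. For an action $a$ consuming type $i$,

$$q_i\ge\sum_op_{a,o}V^*(\mathrm{post}(a,o))\ge\sum_op_{a,o}\,q^{\mathrm{post}(a,o)}.$$

So $z\mapsto q^z$ is consistent, and $V^*(z)=q^z$. In particular $V^*(Nx)=V^*(x)^N$. $\square$

Etessami, Stewart, and Yannakakis (2012) compute these values within *additive* error $2^{-j}$ in polynomial time. Theorem 7 gives *relative* error, even for doubly exponentially small values, and continues to give the decay rate when objects interact. Their results also cover minimization, which ours do not.

**Explicit MAXPROB MDPs.** A finite MDP is a branching MDP with one type per state, a single object, and an action that removes the object at a goal. Prune then discards the outcomes that lead to dead ends. The safe actions of an end component have total drift zero under a stationary distribution, so Collapse forces its states to have equal value. These are the two operations that FRET performs on traps.

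## Heuristics for MAXPROB

We now turn to an arbitrary MAXPROB MDP, typically one too large to enumerate.

**Definition** An *abstraction* consists of a map $\alpha_i:\mathcal S\to S_i$ into a finite set, a set $G_i\supseteq\alpha_i(\mathcal G)$, and for each action $a$ a list $T_{i,a}$ of tuples $(t;(t_o)_{o\in O_a})$ over $S_i$. The list must contain $(\alpha_i(s);(\alpha_i(s[a,o]))_o)$ whenever $a$ is applicable in $s\notin\mathcal G$.

This covers PDBs, Cartesian abstractions and merge-and-shrink abstractions. Treating each tuple as an action gives an abstract MDP, whose value function $V_i^*$ is the usual abstraction heuristic.

**Definition** Given $k$ abstractions, tables $q_i:S_i\to[0,\infty)$ are *compatible* if $\prod_iq_i(t_i)\ge1$ whenever all $t_i\in G_i$, and

$$\prod_iq_i(t_i)\ \ge\ \sum_op_{a,o}\prod_iq_i(t_{i,o})$$

for every action $a$ and every choice of tuples $(t_i;(t_{i,o})_o)\in T_{i,a}$.

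**Definition** The *population relaxation* of the abstractions has the disjoint union of the $S_i$ as its types. Each action $a$ becomes a schema with $k$ slots. The options of slot $i$ are the tuples in $T_{i,a}$, each consuming $t$ and producing $t_o$. A further schema with one outcome consumes one element of each $G_i$ and produces nothing. Let $x(s)$ consist of one object of each type $\alpha_i(s)$, and define

$$h^\rho(s)=\rho(x(s)).$$

**Theorem 10.** *For any collection of abstractions:*

1. *$h^\rho$ is consistent, and hence admissible.*
2. *$h^\rho(s)\le\prod_iq_i(\alpha_i(s))$ for all states $s$ and all compatible tables.*
3. *If the number of outcomes per action is bounded, $h^\rho(s)$ can be computed to $j$ bits of relative precision in time polynomial in $j$ and the total size of the abstractions.*
4. *If $h^\rho(s_0)>0$, one run of PCS at $s_0$ yields tables whose product is admissible on all states reachable from $s_0$ and matches $h^\rho(s_0)$ to the chosen precision.*

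*Proof.* Suppose $s'$ is reachable from $s$ and $g$ is feasible for the start state $x(s)$. Then $Nx(s')$ is reachable from $Nx(s)$, so Lemma 1 gives

$$h^\rho(s')\le e^{\langle g,x(s')\rangle}. \tag{4}$$

For part 1, the last schema gives $h^\rho=1$ on goals. Let $a$ be applicable in $s\notin\mathcal G$. Some action $\hat a$ of the relaxation satisfies $x(s)[\hat a,o]=x(s[a,o])$ for all $o$. If $h^\rho(s[a,o])>0$, then some $Nx(s[a,o])$ has a plan. Prefixing it with $N$ copies of $(\hat a,o)$ shows that $(\hat a,o)$ is live for $x(s)$.

If $h^\rho(s)=0$, all successors therefore have value $0$. Otherwise take an optimal $g$ from Theorem 3. By (4),

$$\sum_op_{a,o}h^\rho(s[a,o])\le e^{\langle g,x(s)\rangle}F_{\hat a}(g)\le h^\rho(s).$$

For part 2, compatibility makes $z\mapsto q^z$ consistent in the relaxation. There $V^*(Nx(s))\le(q^{x(s)})^N$ for all $N$.

Part 3 is Theorem 7. Part 4 follows from part 1 and (4), with the tables $t\mapsto e^{g_t}$. $\square$

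Part 2 covers the following combinations, among others:

- **A single abstraction.** Take $q_i=V_i^*$ for one $i$, and let the other tables equal 1.
- **Independent products.** Take $q_i=V_i^*$ on any subcollection whose successors $t_{i,o}$ are independent random variables for every action and choice of tuples. The expectation then factors. This is the kind of condition used by Klößner et al. (2021).
- **Fractional products.** Take $q_i=(V_i^*)^{\lambda_i}$ with $\lambda_i\ge0$. By Hölder's inequality, these tables are compatible if, for every action, the $\lambda_i$ of the abstractions it affects stochastically sum to at most 1.

Classical cost partitioning appears as a special case. Suppose each action succeeds with probability $e^{-c(a)}$ and otherwise enters a dead end that some abstraction recognizes. Then $I(y)=\sum_ac(a)y_a$. The flow program of Theorem 3 becomes the LP dual to optimal general cost partitioning (Pommerening et al. 2015), restricted to live transitions.

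## Search Effort

Call a set $E\ni s_0$ of states *sufficient* for a heuristic $h\le1$ if the optimal value at $s_0$ is still $V^*(s_0)$ after the following truncation. Every non-goal state $s\notin E$ is replaced by a final lottery that succeeds with probability $h(s)$.

A solver that learns about the problem only by expanding states and reading a consistent $h$, as FRET does, must expand a sufficient set to establish $V^*(s_0)$. Otherwise it would behave identically on the truncated MDP, where $h$ is still admissible but the value is different. This is the argument of Dechter and Pearl (1985).

Consider the plant from the Introduction, with one Boolean variable for each of its $2m$ leaks and $3m$ patches. For each open leak and unused patch, a repair action uses up the patch and seals the leak with probability $1/2$. In $s_0$ all leaks are open and all patches unused, and the goal is to seal all leaks. We add a fallback action, applicable only in $s_0$. It uses up all patches and seals all leaks with probability $(7/8)^m$, and otherwise seals none.

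**Theorem 11.** *Let $m\ge50$. For $h^\rho$ over the single-variable projections, $\{s_0\}$ is sufficient. In contrast, let $h$ be the pointwise minimum of*

- *the perfect dead-end detector,*
- *all products of powers of PDB heuristics on fewer than $3m$ variables each, and*
- *all heuristics that are consistent on the full assignment space and are polynomials of degree at most $m/50$ in the state variables.*

*Then every sufficient set for $h$ has more than $3^m/2$ states.*

The third class includes the additive potentials with features of up to $m/50$ variables, optimized separately in every state.

*Proof.* Let $s$ be a successor of $s_0$ under a repair action. Some patch is used in $s$, and its type "unused" can never reappear in the relaxation. So the fallback is not live for $x(s)$. Give the factor $1/2$ to each open leak, $3/2$ to each unused patch, and $1$ to all other types. This vector is feasible, so by (4) every repair action in $s_0$ has expected $h^\rho$ value at most $(27/32)^m<(7/8)^m$.

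The fallback leads either to a goal or to a state with $h^\rho=0$. Hence $V^*(s_0)=(7/8)^m$, and $\{s_0\}$ is sufficient.

For the lower bound, call a state *supplied* if it has at least as many unused patches as open leaks. Put

$$B=\sum_{i\le m/50}\binom{2m}{i}\le2^{2mH(0.01)}\le2^{0.162m},$$

where $H$ is the binary entropy. We claim that $h\ge1/B$ on supplied states.

A supplied state is not a dead end. Each PDB in the second class omits a patch and can reuse it indefinitely, so its value is 1.

Now let $h'$ be in the third class, and let $s$ be supplied. Apply one patch to each open leak of $s$. The value of $h'$ in the resulting state is a nonnegative polynomial $f$ of degree at most $m/50$ in at most $2m$ fair bits. Consistency gives $h'(s)\ge\mathbb Ef$, and $f\ge1$ when all repairs succeed. Since $f\ge0$, each of its at most $B$ nonzero Fourier coefficients has absolute value at most $\mathbb Ef$. Hence $1\le B\,\mathbb Ef$, which proves the claim.

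Starting in $s_0$, perform $m$ repairs, each with a uniformly random unused patch. All states on the way are supplied and are not goals. The final set of used patches is uniform among $\binom{3m}{m}\ge3^m$ possibilities. If $|E|\le3^m/2$, the run therefore leaves $E$ with probability at least $1/2$. The truncated MDP then has value at least

$$\frac1{2B}\ge2^{-1-0.162m}>2^{-0.192m}>(7/8)^m,$$

so $E$ is not sufficient. $\square$

The theorem does not separate $h^\rho$ from abstractions that count leaks and patches. Such abstractions can themselves be inputs to $h^\rho$, which then dominates them. We also do not claim that $h^\rho$ dominates additive potentials on every problem. The two can be combined by taking their minimum.

## Conclusion

In MDPs over interacting populations, the best product heuristic gives the exact decay rate of the optimal goal probability. It can be computed in polynomial time once permanent and transient traps have been eliminated at the level of object counts. For general MAXPROB problems with boundedly many outcomes per action, the same algorithm multiplies arbitrary abstractions without independence assumptions, and it can reduce search effort exponentially. Our results are theoretical. The running time bound relies on the ellipsoid method, and the heuristic has not yet been evaluated on benchmarks.
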